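\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{statement}{Statement}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newtheorem{problem}{Problem}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Sharpening the QDE-based Gr\"uss inequality:\\
optimal covariance bounds, extremal couplings,\\[1mm]
and a threshold at $p=3/2$}
\end{center}
\begin{center}
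Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Egozcue, Fuentes Garc\'ia, Wong and Zitikis bounded $\Cov[X,\beta(Y)]$ by a multiple of a coefficient $\bD_p$ that measures quadrant dependence in expectation (QDE). We replace their bound by the best possible one. For conjugate exponents $p,q\in(1,\infty)$ and given marginals with $X\in L^p$ and $\beta(Y)\in L^q$, a variational formula gives the exact range of the covariance under the constraint $\bD_p\le\delta$. For monotone $\beta$ and $p\ge3/2$, the optimal bound is an explicit integral, and one coupling is extremal for all non-decreasing $\beta$. For every $p<3/2$, this integral can fail to be optimal. When $X$ has a given bounded range and mean, we express the optimal bound through the level sets of $\beta$. If moreover $p=2$, and $\beta$ takes values in $[b,B]$ and has total variation at most $N(B-b)$, we obtain a closed trigonometric bound. It is best possible for even integers $N$, and for all positive integers $N$ when the mean of $X$ is the midpoint of its range.

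\bigskip\noindent
{\bf Keywords and phrases}: Gr\"uss's inequality, covariance bound, quadrant dependence in expectation, extremal coupling, convex order, total variation.

\section{Introduction}

Many quantities in insurance and in decision theory have the form $\Cov[X,\beta(Y)]$, where $X$ and $Y$ are risks and $\beta$ is a distortion, such as a premium loading or a marginal utility. The joint law of the risks is seldom known, so one needs bounds that use only partial information about it. The classical one is due to Gr\"uss \cite{Gruss}: if $X\in[a,A]$ and $\beta(Y)\in[b,B]$, then
\begin{equation}\label{gruss}
\big|\Cov[X,\beta(Y)]\big|\le\frac{(A-a)(B-b)}4 .
\end{equation}
Zitikis \cite{Zitikis} and Egozcue et al.\ \cite{JIA} refined (\ref{gruss}) using the means and quadrant dependence. H\"ossjer and Sj\"olander \cite{HS} found the optimal bound for given ranges and means when the dependence is unrestricted.

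Our starting point is the bound of Egozcue et al.\ \cite[Theorem 5.1]{EFWZ}. It rests on quadrant dependence in expectation (QDE), a notion going back to Kowalczyk and Pleszczy\'nska \cite{KP}. Write $\tau_y(Y)=\ind\{Y>y\}$ and $\bA_k[Z]=(\E|Z-\E Z|^k)^{1/k}$. For conjugate $p,q\in(1,\infty)$ and $\beta$ of bounded variation, the bound reads
\begin{equation}\label{old}
\big|\Cov[X,\beta(Y)]\big|\le\bD_p[X,Y]\,\bG_p[X,Y,\beta],
\end{equation}
where
\[
\bD_p[X,Y]=\sup_y\frac{|\Cov[X,\tau_y(Y)]|}{\bA_p[X]\bA_q[\tau_y(Y)]},
\qquad
\bG_p[X,Y,\beta]=\bA_p[X]\int\bA_q[\tau_y(Y)]\,d|\beta|(y).
\]
The supremum runs over those $y$ for which $\tau_y(Y)$ is non-degenerate. The right-hand side of (\ref{old}) vanishes under independence. However, it can exceed every covariance that the marginals permit, it exceeds Gr\"uss's bound when $\beta$ oscillates enough, and it can be infinite even though $\beta(Y)\in L^q$. The aim of this paper is to find out exactly what $\bD_p$ tells us about the covariance.

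The closest sharp results that we know come from the theory of mixing, where related coefficients were compared by Bradley, Bryc and Janson \cite{BBJ}. Suppose that all correlations between indicators of events from two $\sigma$-fields are at most $\delta\le1$. Peyre \cite{Peyre} proved the optimal bound $\delta(1-\log\delta)$ for the maximal correlation. When one of the $\sigma$-fields has two atoms, the optimal bound is $\delta\sqrt{1-\log\delta}$; see Bradley \cite{Bradley} for this older result and its history. The latter expression will reappear below as the special case in which $p=2$ and $X$ takes two values. Exact bounds in terms of a different coefficient, Chatterjee's rank correlation, are given by Siburg \cite{Siburg} and in the works cited there.

The paper proceeds as follows. Section \ref{sec-problem} states the extremal problem. Section \ref{sec-general} solves it for all $p\in(1,\infty)$ by a variational formula, assuming only finite moments. Section \ref{sec-monotone} evaluates the formula for monotone $\beta$ when $p\ge3/2$ and shows that this threshold is exact. Section \ref{sec-gruss} treats bounded $X$ and distortions that need not be monotone, with a closed form when $p=2$.

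\section{Formulation of the problem}\label{sec-problem}

Fix $p,q\in(1,\infty)$ with $p^{-1}+q^{-1}=1$. Throughout, $X$ and $Y$ are non-degenerate with distribution functions $F$ and $G$, the function $\beta:\mathbf R\to\mathbf R$ is Borel, and
\[
\E|X|^p<\infty,\qquad\E|\beta(Y)|^q<\infty .
\]
We put $\mu=\E X$ and denote quantile functions by $F^{-1}$, $G^{-1}$, and so on. A \emph{coupling} is a joint law with marginals $F$ and $G$.

Functions that are monotone or of bounded variation, including those in (\ref{old}), are taken to be left-continuous. This matches the strict inequality in $\tau_y$. For non-decreasing $\beta$ we then have $\beta(Y)-\beta(0)=\int(\tau_y(Y)-\tau_y(0))\,d\beta(y)$. For fixed $Y$ the integrand has one sign, so Fubini's theorem gives the representation (cf.\ Cuadras \cite{Cuadras})
\begin{equation}\label{cuadras}
\Cov[X,\beta(Y)]=\int\Cov[X,\tau_y(Y)]\,d\beta(y).
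\end{equation}

We have $\bA_q[\tau_y(Y)]=w(G(y))$, where
\[
w(v)=\big(v(1-v)^q+(1-v)v^q\big)^{1/q}.
\]
Thus the condition $\bD_p[X,Y]\le\delta$ says that, with $\lambda=\delta\bA_p[X]$,
\begin{equation}\label{constraint}
\big|\Cov[X,\tau_y(Y)]\big|\le\lambda\,w(G(y))\quad\text{for all }y\in\mathbf R.
\end{equation}

\begin{problem}\label{problem}
Given $F$, $G$, $\beta$ and $\delta\ge0$, find all values of $\Cov[X,\beta(Y)]$ that are compatible with $\bD_p[X,Y]\le\delta$. Find also the largest value when $F$ or $\beta$ is only partly known.
\end{problem}

Without the constraint, the answer is classical (see, e.g., Cambanis et al.\ \cite{CSS}). For $Z\in L^q$ with quantile function $F_Z^{-1}$, put
\[
\bM[Z]=\int_0^1\big(F^{-1}(u)-\mu\big)F_Z^{-1}(u)\,du .
\]
The maximum of $\Cov[X,h(Y)]$ over all couplings is $\bM[h(Y)]$, and it is reached by making $X$ and $h(Y)$ comonotonic. In particular,
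\begin{equation}\label{lorenz}
-L(1-G(y))\le\Cov[X,\tau_y(Y)]\le L(G(y)),
\qquad L(v)=\int_v^1\big(F^{-1}(u)-\mu\big)\,du .
\end{equation}
The function $L$ is concave, vanishes at $0$ and $1$, and is positive in between.

\section{The optimal QDE-based covariance bound}\label{sec-general}

Let $\mathcal S$ be the vector space of step functions $\gamma=g_0+\sum_{i=1}^ng_i\tau_{y_i}$ with $y_1<\dots<y_n$, equipped with the seminorm
\[
\bJ[\gamma]=\sum_{i=1}^n|g_i|\,w(G(y_i)).
\]
We may split $\beta$ into $\gamma$ and $\beta-\gamma$, apply (\ref{old}) to the first part, and apply the comonotonic bound to the second. The next theorem shows that optimizing the split loses nothing.

\begin{theorem}\label{th-general}
For $\delta\ge0$, define
\begin{equation}\label{U}
\bU_p[\delta,\beta]=\inf_{\gamma\in\mathcal S}
\Big\{\delta\bA_p[X]\,\bJ[\gamma]+\bM[\beta(Y)-\gamma(Y)]\Big\}.
\end{equation}
The values of $\Cov[X,\beta(Y)]$ over the couplings with $\bD_p[X,Y]\le\delta$ form exactly the closed interval
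\[
\big[-\bU_p[\delta,-\beta],\ \bU_p[\delta,\beta]\big].
\]
\end{theorem}

\begin{note}\rm
Applying (\ref{old}) to an extremal coupling gives $\bU_p[\delta,\pm\beta]\le\delta\,\bG_p[X,Y,\beta]$ whenever $\bG_p$ is finite. So the new bound is never worse than (\ref{old}). The choice $\gamma=0$ shows that it never exceeds the comonotonic bound either, and hence never exceeds H\"older's or Gr\"uss's. Since $\mathcal S$ is dense in $L^q(G)$, we also have $\bU_p[\delta,\beta]\to0$ as $\delta\to0$, even when $\bG_p$ is infinite or $\beta$ is not of bounded variation.
\end{note}

\begin{note}\rm
The function $\delta\mapsto\bU_p[\delta,\beta]$ is concave and non-decreasing. It equals $\bM[\beta(Y)]$ at $\delta=1$, because $\bD_p\le1$. It therefore increases strictly until it reaches that value, and in this range every maximizing coupling has $\bD_p[X,Y]=\delta$.
\end{note}

The proof is a duality argument of the kind used for transport problems with linear constraints (cf.\ Zaev \cite{Zaev}). We use Fan's \cite{Fan} minimax theorem in the following form. Let $K$ be a compact convex subset of a Hausdorff topological vector space and let $C$ be a convex set. If $\Phi:K\times C\to\mathbf R$ is continuous and concave in the first variable and convex in the second, then $\max_K\inf_C\Phi=\inf_C\max_K\Phi$.

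\medskip
\begin{proof}[Proof of Theorem \ref{th-general}]
The set of couplings $\pi$ is convex and weakly compact. For $h\in L^q(G)$, the map
\[
\pi\mapsto\Cov_\pi[X,h(Y)]=\int(x-\mu)h(y)\,d\pi
\]
is affine. It is also continuous: if we approximate $x-\mu$ in $L^p(F)$ and $h$ in $L^q(G)$ by bounded continuous functions, then by H\"older's inequality the integrals converge uniformly in $\pi$. Fan's theorem thus applies to
\[
\Phi(\pi,\gamma)=\Cov_\pi[X,\beta(Y)-\gamma(Y)]+\lambda\bJ[\gamma],
\qquad\lambda=\delta\bA_p[X].
\]
By the maximal property of $\bM$, we have $\inf_\gamma\max_\pi\Phi=\bU_p[\delta,\beta]$.

If $\pi$ satisfies (\ref{constraint}), then $\Cov_\pi[X,\gamma(Y)]\le\lambda\bJ[\gamma]$ for every $\gamma$, and so $\inf_\gamma\Phi=\Cov_\pi[X,\beta(Y)]$. If (\ref{constraint}) fails at some $y$, then large multiples of $\pm\tau_y$ give $\inf_\gamma\Phi=-\infty$. Hence $\max_\pi\inf_\gamma\Phi$ is the largest covariance under (\ref{constraint}), and this largest value is attained.

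Replacing $\beta$ by $-\beta$ gives the lower endpoint. The couplings that satisfy (\ref{constraint}) form a convex set, so all intermediate values occur.
\end{proof}

Bound (\ref{old}) uses $F$ only through $\bA_p[X]$. The following is its optimal replacement under exactly the same information. It is a $K$-functional in the sense of interpolation theory \cite{BL}.

\begin{corollary}\label{cor-moment}
Fix $G$, $\beta$, $\delta\ge0$ and $s>0$. Over all pairs such that $Y$ has distribution function $G$, $\bA_p[X]=s$ and $\bD_p[X,Y]\le\delta$, we have
\[
\max\big|\Cov[X,\beta(Y)]\big|
=s\inf_{\gamma\in\mathcal S}\Big\{\delta\bJ[\gamma]+\big(\E|\beta(Y)-\gamma(Y)|^q\big)^{1/q}\Big\}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from (\ref{U}) and H\"older's inequality. For attainment, apply Fan's theorem to $\E[r(Y)(\beta(Y)-\gamma(Y))]+\delta\bJ[\gamma]$, with $r$ in the weakly compact unit ball of $L^p(G)$. As above, we obtain $r$ such that $\E r(Y)=0$, $|\E[r(Y)\tau_y(Y)]|\le\delta w(G(y))$ for all $y$, and $\E[r(Y)\beta(Y)]$ equals the infimum. Take $X=s(r(Y)+t\varepsilon)$, where $\varepsilon$ is a symmetric random sign independent of $Y$. By continuity, some $t\ge0$ gives $\bA_p[X]=s$.
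\end{proof}

\section{Monotone distortions and the threshold $p=3/2$}\label{sec-monotone}

Inequalities (\ref{constraint}) and (\ref{lorenz}) bound the integrand in (\ref{cuadras}) by $c_\delta(G(y))$, where
\[
c_\delta(v)=\min\big\{\delta\bA_p[X]\,w(v),\ L(v)\big\}.
\]
The question is whether a single joint law can reach this bound at every $y$. The answer depends on $p$.

\begin{theorem}\label{th-monotone}
If $\beta$ is non-decreasing and $\bD_p[X,Y]\le\delta$, then
\begin{equation}\label{mono}
-\int c_\delta(1-G(y))\,d\beta(y)\le\Cov[X,\beta(Y)]\le\int c_\delta(G(y))\,d\beta(y).
\end{equation}
\begin{enumerate}
\item Suppose that $p\ge3/2$, or that $F$ is a two-point law. For every $G$ and $\delta\ge0$, there is a coupling with $\bD_p[X,Y]\le\delta$ that attains the upper bound for all non-decreasing $\beta$ at once. Another such coupling attains the lower bound. In particular, $\bU_p[\delta,\beta]=\int c_\delta(G(y))\,d\beta(y)$.
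\item For every $p<3/2$, there are a three-point law $F$, a number $\delta>0$ and a non-decreasing $\beta$ such that $\bU_p[\delta,\beta]<\int c_\delta(G(y))\,d\beta(y)$ when $G$ is uniform on $[0,1]$.
\end{enumerate}
\end{theorem}

We prove the theorem at the end of the section, after drawing some consequences.

\begin{note}\rm
Let $\beta$ be non-decreasing and $p\ge3/2$. By monotone convergence, $\bU_p[\delta,\beta]/\delta$ increases to $\bG_p[X,Y,\beta]$ as $\delta\downarrow0$. Thus (\ref{old}) is the tangent to the optimal bound at $\delta=0$. Its factor $\bG_p$ cannot be reduced, and an improvement has to be non-linear in $\bD_p$.

On the other hand, H\"older's inequality on $(0,v)$ and on $(v,1)$ gives $L(v)=o(w(v))$ as $v\to0$ and as $v\to1$, for every $p$. So if $G$ is continuous and $\beta$ is strictly increasing, then (\ref{mono}) is strictly sharper than (\ref{old}) whenever $\bD_p[X,Y]>0$.
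\end{note}

\begin{corollary}\label{cor-monotone}
Let $p\ge3/2$, let $\beta$ be non-decreasing, and let $\bD_p[X,Y]\le\delta$. Then
\begin{equation}\label{holder}
\Cov[X,\beta(Y)]\le\Big(\int_0^1|c_\delta'(v)|^p\,dv\Big)^{1/p}\bA_q[\beta(Y)].
\end{equation}
If $\beta$ takes values in $[b,B]$ and $\E\beta(Y)=b+\nu(B-b)$ with $0<\nu<1$, then also
\begin{equation}\label{means}
\Cov[X,\beta(Y)]\le(B-b)\,c_\delta(1-\nu).
\end{equation}
Suppose that $\delta>0$ and that $G$ is continuous with values in $(0,1)$. Then, for every $F$ and $\nu$, some coupling and some non-constant $\beta$ attain (\ref{means}). The same is true of (\ref{holder}) when $p=2$.
\end{corollary}

\begin{proof}
The extremal coupling constructed below has $Y=G^{-1}(V)$ and $\E[X|V]=\mu-c_\delta'(V)$, with $V$ uniform on $(0,1)$. H\"older's inequality applied to this coupling gives (\ref{holder}). For $p=2$, equality holds when $\beta(y)=-c_\delta'(G(y))$, the derivative being taken from the left.

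For (\ref{means}), note that each set $\{\beta>t\}$ is empty, the whole line, or a half-line $(y,\infty)$. The function $c_\delta$ is concave by Statement \ref{st-concave} below, so Jensen's inequality yields
\[
\Cov[X,\beta(Y)]\le\int_b^Bc_\delta\big(\Prob[\beta(Y)\le t]\big)\,dt\le(B-b)\,c_\delta(1-\nu).
\]
The extremal coupling gives equality for $\beta=b+(B-b)\tau_y$ with $G(y)=1-\nu$.
\end{proof}

\begin{note}\rm
Corollary \ref{cor-monotone} connects with two known sharp bounds. If $X\in[a,A]$, then $L(v)\le\min\{(\mu-a)v,(A-\mu)(1-v)\}$, and (\ref{means}) gives
\[
\Cov[X,\beta(Y)]\le(B-b)\min\big\{(\mu-a)(1-\nu),\ (A-\mu)\nu,\ \delta\bA_p[X]\,w(\nu)\big\}.
\]
The first two terms form the upper bound in \cite[Theorem 1]{HS}.

Next let $p=2$ and $0<\delta\le1$, and let $X$ take only the values $a$ and $A$. With $\lambda=\delta\bA_2[X]$, we have $c_\delta=\lambda w$ where $v/(1-v)$ lies between $\lambda^2/(\mu-a)^2$ and $(A-\mu)^2/\lambda^2$, and $c_\delta$ is linear on the two remaining intervals. Integration gives $\int_0^1(c_\delta')^2=\lambda^2(1-\log\delta)$. We thus recover the expression $\delta\sqrt{1-\log\delta}$ mentioned in the Introduction, and (\ref{holder}) is its counterpart for an arbitrary law of $X$.
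\end{note}

\begin{example}\rm
Let $X$ and $Y$ be uniform on $[0,1]$, with $p=2$ and $\beta(y)=y$, as in \cite[Examples 5.1 and 5.2]{EFWZ}. Here $L(v)=v(1-v)/2$, so $\bD_2[X,Y]\le\sqrt3/2$. Write $\bD_2[X,Y]=(\sqrt3/2)\cos\psi$ with $0\le\psi\le\pi/2$. Substituting $v=(1+\sin\theta)/2$ in (\ref{mono}), we find that Spearman's coefficient $\rho_S=12\,\Cov[X,Y]$ satisfies
\begin{align*}
|\rho_S|&\le\frac32\int_0^{\pi/2}\cos^2\theta\,\min\{\cos\psi,\cos\theta\}\,d\theta\\
&=1+\frac34\psi\cos\psi-\frac34\sin\psi-\frac14\sin^3\psi .
\end{align*}
For each $\psi$, some copula gives equality. Bound (\ref{old}) gives $(3\pi/8)\cos\psi$ instead. At $\bD_2=3/4$ that is about $1.020$, which carries no information, while the optimal value is about $0.934$.
\end{example}

The proof of Theorem \ref{th-monotone} needs two auxiliary statements. The first is the source of the threshold.

\begin{statement}\label{st-concave}
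If $p\ge3/2$, then $w$ is concave on $[0,1]$. If $p<3/2$, then $w$ has a strict local minimum at $1/2$.
\end{statement}

\begin{proof}
Put $r=q-1>0$, so that $p\ge3/2$ means $r\le2$. With $v=e^s/(2\cosh s)$, we have
\[
w(v)=\frac{g(s)}{2\cosh s},\qquad g(s)=\Big(\frac{\cosh rs}{\cosh s}\Big)^{1/q}.
\]
Since $dv/ds=1/(2\cosh^2s)$, differentiation gives $w'(v)=g'\cosh s-g\sinh s$ and $w''(v)=2(g''-g)\cosh^3s$. By symmetry we may take $s\ge0$. Let $t=\tanh s$ and $T=\tanh rs$. Then $g'/g=(rT-t)/q$, and $w''$ has the sign of
\[
H=q^2\Big(\frac{g''}g-1\Big)=(r+1)^2(r-2)+(r+2)t^2-r^3T^2-2rtT .
\]
If $r\le1$, then $H\le(r+1)^2(r-2)+r+2=r^3-2r<0$. If $1\le r\le2$, then $T\ge t$, and so $H\le(2-r-r^3)t^2\le0$. If $r>2$, then $H>0$ at $s=0$, so that $w''(1/2)>0$ while $w'(1/2)=0$.
\end{proof}

\begin{statement}\label{st-realize}
Let $c$ be absolutely continuous on $[0,1]$ with $c(0)=c(1)=0$. Assume one of the following:
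\begin{itemize}
\item[(i)] $c$ is concave and $c\le L$;
\item[(ii)] $F$ is concentrated on two points $a<A$, and $a\le\mu-c'\le A$ almost everywhere.
\end{itemize}
Then there are $X$ with distribution function $F$ and a uniform $V$ such that $\E[X|V]=\mu-c'(V)$. For $Y=G^{-1}(V)$, we have $\Cov[X,\tau_y(Y)]=c(G(y))$ for all $y$.
\end{statement}

\begin{proof}
The variable $R=\mu-c'(V)$ has mean $\mu$. In case (ii), let $X$ equal $A$ with conditional probability $(R-a)/(A-a)$ given $V$, and let it equal $a$ otherwise.

In case (i), we use Strassen's theorem \cite{Strassen} together with the quantile description of the convex order (see \cite[Section 3.A]{SS}). Combined, they state the following. If two integrable laws $F_1,F_2$ have equal means and $\int_v^1F_1^{-1}\le\int_v^1F_2^{-1}$ for all $v$, then some Markov kernel $Q$ carries $F_1$ to $F_2$, with $Q(x,\cdot)$ of mean $x$ for $F_1$-almost all $x$. Since $c$ is concave, the quantile function of $R$ is $\mu-c'$ almost everywhere, and the required inequality between the law of $R$ and $F$ is $c\le L$. Given $V$, we draw $X$ from $Q(R,\cdot)$.

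In both cases $\{Y>y\}=\{V>G(y)\}$, so the covariance equals $-\int_{G(y)}^1c'=c(G(y))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-monotone}]
The bounds (\ref{mono}) follow from (\ref{cuadras}), (\ref{constraint}), (\ref{lorenz}) and the symmetry of $w$.

For part 1, it suffices to check that Statement \ref{st-realize} applies to $c=c_\delta$. The resulting coupling satisfies (\ref{constraint}) and, by (\ref{cuadras}), attains the upper bound. The lower bound is then obtained by passing to $-X$, which replaces $L(v)$ by $L(1-v)$.

If $p\ge3/2$, then $c_\delta$ is the minimum of two continuous concave functions, so (i) holds. Now let $p$ be arbitrary and let $F$ be concentrated on $a<A$, so that $L(v)=\min\{(\mu-a)v,(A-\mu)(1-v)\}$. The function $(w(v)/v)^q=v^{1-q}(1-v)^q+1-v$ decreases, and hence $c_\delta(v)/v$ is non-increasing. Symmetrically, $c_\delta(v)/(1-v)$ is non-decreasing. For $0<u<v<1$, this gives
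\[
-(A-\mu)\le-\frac{c_\delta(v)}{1-v}\le\frac{c_\delta(v)-c_\delta(u)}{v-u}\le\frac{c_\delta(u)}u\le\mu-a,
\]
which is (ii).

For part 2, Statement \ref{st-concave} provides $z\in(0,1/2)$ with $w(z)>w(1/2)$. Let $X$ take each of the values $\pm1$ with probability $z$ and be $0$ otherwise, so that $L(v)=\min\{v,z,1-v\}$. Choose $\delta$ so that $\lambda=\delta\bA_p[X]=z/w(z)$, and let $\beta=\tau_z+\tau_{1-z}$. The upper bound in (\ref{mono}) is then $2z$.

Equality would require $\E[X\ind\{Y\le z\}]=-z$ and $\E[X\ind\{Y>1-z\}]=z$. These force $X=\ind\{Y>1-z\}-\ind\{Y\le z\}$ almost surely. But then $\Cov[X,\tau_{1/2}(Y)]=z>\lambda w(1/2)$, contrary to (\ref{constraint}). Since $\bU_p[\delta,\beta]$ is attained by Theorem \ref{th-general}, it is less than $2z$.
\end{proof}

\section{Optimal bounds under the Gr\"uss condition}\label{sec-gruss}

We now drop the monotonicity of $\beta$. Instead of $F$, we prescribe an interval $[a,A]$ and a mean $\mu\in(a,A)$. Given $\lambda>0$, call a pair $(X,Y)$ \emph{admissible} if $X\in[a,A]$, $\E X=\mu$, $Y$ has distribution function $G$, and $\bD_p[X,Y]\bA_p[X]\le\lambda$.

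If only $\bD_p[X,Y]\le\delta$ is known, one takes $\lambda=\delta\bA_p[X^\circ]$, where $X^\circ$ has values $a$ and $A$ and mean $\mu$. This is legitimate because $\bA_p[X]\le\bA_p[X^\circ]$ by \cite[Theorem 6.1]{EFWZ}. All extremal variables in this section have the law of $X^\circ$, so the optimality claims hold in terms of $\delta$ as well.

For a Borel set $S\subseteq\mathbf R$, define
\[
\mathbf C_\lambda[S]=\inf_{E:\,\ind_E\in\mathcal S}
\Big\{\lambda\bJ[\ind_E]+(A-\mu)\Prob[Y\in S\setminus E]+(\mu-a)\Prob[Y\in E\setminus S]\Big\}.
\]
The next theorem says that the level sets of $\beta$ can be treated one at a time without loss. Its proof borrows the level-set decomposition that Chan and Esedo\={g}lu \cite{CE} used for total variation denoising.

\begin{theorem}\label{th-level}
For every $p\in(1,\infty)$, every $G$ and every $\beta\in L^q(G)$, the maximum of $\Cov[X,\beta(Y)]$ over admissible pairs equals
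\begin{equation}\label{level}
\int_{-\infty}^\infty\mathbf C_\lambda\big[\{\beta>t\}\big]\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Since $|\mathbf C_\lambda[S]-\mathbf C_\lambda[S']|\le(A-a)\Prob[Y\in S\triangle S']$, the integrand is right-continuous and hence measurable. For an admissible pair, the identity
\[
\Cov[X,\ind_S(Y)]=\Cov[X,\ind_E(Y)]+\E\big[(X-\mu)(\ind_S(Y)-\ind_E(Y))\big]
\]
gives $\Cov[X,\ind_S(Y)]\le\mathbf C_\lambda[S]$. Integrating over the level sets of $\beta$ shows that (\ref{level}) is an upper bound.

Conversely, let $F$ be the law of $X^\circ$. For $Z\in L^q$ and $k=F_Z^{-1}(F(a))$, the definition of $\bM$ gives
\[
\bM[Z]=(A-\mu)\,\E(Z-k)_++(\mu-a)\,\E(k-Z)_+ .
\]
Take any $\gamma\in\mathcal S$. Adding a constant to $\gamma$ changes neither term in (\ref{U}), so we may assume that $k=0$ for $Z=\beta(Y)-\gamma(Y)$. Looking at each jump separately, we see that $\bJ[\gamma]=\int\bJ[\ind\{\gamma>t\}]\,dt$. Therefore
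\begin{align*}
\lambda\bJ[\gamma]+\bM[Z]=\int\Big(&\lambda\bJ[\ind\{\gamma>t\}]+(A-\mu)\Prob[\beta(Y)>t\ge\gamma(Y)]\\
&+(\mu-a)\Prob[\gamma(Y)>t\ge\beta(Y)]\Big)\,dt,
\end{align*}
which is at least (\ref{level}). By Theorem \ref{th-general} with $\delta=\lambda/\bA_p[X^\circ]$, some admissible pair has covariance at least (\ref{level}).
\end{proof}

Our last result requires only the range and the total variation of $\beta$. Let $p=2$ and $0<\lambda\le\sqrt{(\mu-a)(A-\mu)}$. The upper restriction costs nothing, because $\bD_2[X,Y]\bA_2[X]$ never exceeds that value. Define the angles
\[
\varphi_0=\arctan\frac\lambda{\mu-a},\quad
\varphi_1=\arctan\frac\lambda{A-\mu},\quad
\varphi=\max\{\varphi_0,\varphi_1\},\quad
\omega=\varphi_0+\varphi_1 .
\]
Then $\omega\le\pi/2$. The function
\[
\Theta(N)=\frac{\sin\big(\min\{N\omega/2,\ \pi/2-\varphi\}\big)}{\cos\varphi},\qquad N\ge0,
\]
is concave and non-decreasing, with values in $[0,1]$.

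\begin{theorem}\label{th-variation}
Let $p=2$ and let $\lambda$ be as above. If $\beta:\mathbf R\to[b,B]$ has total variation at most $N(B-b)$, then every admissible pair satisfies
\begin{equation}\label{trig}
\big|\Cov[X,\beta(Y)]\big|\le\Theta(N)\,\frac{(A-\mu)(\mu-a)}{A-a}\,(B-b).
\end{equation}
Suppose that $G$ is continuous and $N$ is a positive integer. If $N$ is even, or if $\mu=(a+A)/2$, then equality holds for some admissible pair and some such $\beta$.
\end{theorem}

\begin{note}\rm
For this class of distortions, (\ref{old}) yields $N\lambda(B-b)/2$, which grows without bound in $N$. By the addition formula for the sine,
\begin{equation}\label{sine}
\frac{(A-\mu)(\mu-a)}{A-a}\,\sin\omega=\lambda\cos\varphi_0\cos\varphi_1 .
\end{equation}
For $N\ge2$, concavity gives $\Theta(N)\le(N/2)\sin\omega/\cos\varphi$, and so (\ref{trig}) is strictly smaller than $N\lambda(B-b)/2$. We make no claim of optimality outside the cases listed in the theorem.
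\end{note}

\begin{note}\rm
Let $\mu=(a+A)/2$ and $\bD_2[X,Y]\le\delta$, where $0<\delta\le1$ and $(N+1)\arctan\delta\le\pi/2$. Then (\ref{trig}) becomes
\[
\big|\Cov[X,\beta(Y)]\big|\le\sqrt{1+\delta^2}\,\sin(N\arctan\delta)\,\frac{(A-a)(B-b)}4 .
\]
For positive integers $N$, this is the exact factor by which Gr\"uss's bound improves. The factor obtained from (\ref{old}) is $N\delta$.
\end{note}

For $p=2$, constraint (\ref{constraint}) confines a certain planar path to a disc. This lets us use the classical unfolding of a billiard trajectory in a wedge (see, e.g., Tabachnikov \cite{Tabachnikov}).

\medskip
\begin{proof}[Proof of Theorem \ref{th-variation}]
After affine changes, $a=b=0$ and $A=B=1$. Put $h=\mu(1-\mu)$. Since $\beta$ may be replaced by $1-\beta$, it suffices to bound the covariance from above.

\emph{Reduction to indicators.} The function $\beta$ is a uniform limit of members of $\mathcal S$ with values in $[0,1]$ and total variation at most $N$, so we may assume that $\beta\in\mathcal S$. If $n(t)$ is the number of jumps of $\ind\{\beta>t\}$, then $\int_0^1n(t)\,dt\le N$, and Jensen's inequality gives $\int_0^1\Theta(n(t))\,dt\le\Theta(N)$. Hence it is enough to prove that $\Cov[X,\beta(Y)]\le h\Theta(n)$ when $\beta$ is an indicator with $n\ge1$ jumps $y_1<\dots<y_n$.

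\emph{A geometric bound.} The jumps divide the line into intervals $I_0,\dots,I_n$, on which $\beta$ takes alternating values $e_0,\dots,e_n\in\{0,1\}$. Define the points $z_0=(-1/2,0)$, $z_{n+1}=(1/2,0)$, and
\[
z_i=\Big(G(y_i)-\tfrac12,\ \lambda^{-1}\E[(X-\mu)\ind\{Y\le y_i\}]\Big),\qquad1\le i\le n.
\]
Since $w(v)=\sqrt{v(1-v)}$, constraint (\ref{constraint}) gives $|z_i|\le1/2$. We have $z_{i+1}-z_i=(P_i,Q_i/\lambda)$, where
\[
P_i=\Prob[Y\in I_i],\qquad Q_i=\E[(X-\mu)\ind\{Y\in I_i\}]\in[-\mu P_i,(1-\mu)P_i].
\]
The covariance equals $\sum_ie_iQ_i$.

Consider the triangle with vertices
\[
T_0=(0,0),\qquad T_1=(0,\lambda),\qquad O=\big(h,\lambda(1-\mu)\big).
\]
Its side $OT_e$ has length $\rho_e=h/\cos\varphi_e$, and its angle at $O$ is $\omega$. For $e\in\{0,1\}$,
\[
\langle T_e,z_{i+1}-z_i\rangle=eQ_i,\qquad
\langle O,z_{i+1}-z_i\rangle=(1-\mu)(\mu P_i+Q_i)\ge\max\{0,Q_i\}.
\]
Thus $e_iQ_i\le\langle\xi_i,z_{i+1}-z_i\rangle$ for any point $\xi_i$ of the side $OT_{e_i}$. Summing by parts and using $|z_i|\le1/2$, we obtain
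\begin{equation}\label{path}
2\,\Cov[X,\beta(Y)]\le\xi_0^{(1)}+\xi_n^{(1)}+\sum_{i=1}^n|\xi_i-\xi_{i-1}|,
\end{equation}
where the superscript denotes the first coordinate. Taking every $\xi_i=O$ bounds the covariance by $h$. This settles the case $n\omega/2\ge\pi/2-\varphi$.

\emph{Unfolding.} In the remaining case, $n\omega<\pi$. In an auxiliary plane, draw rays from the origin at the angles $0,\omega,\dots,n\omega$. Join by a segment the point at distance $\rho_{e_0}$ on the first ray and the point at distance $\rho_{e_n}$ on the last. Let this segment meet the ray of angle $i\omega$ at distance $d_i$.

Put $\rho=h/\cos\varphi=\max\{\rho_0,\rho_1\}$. The segment lies in the isosceles triangle whose legs have length $\rho$ and run along the two outer rays. Hence, for $0<i<n$,
\[
d_i\le\frac{\rho\cos(n\omega/2)}{\cos(n\omega/2-i\omega)}
\le\frac{\rho\cos(n\omega/2)}{\cos(n\omega/2-\omega)}
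\le\rho\cos\omega\le h\le\rho_{e_i}.
\]
For each $0\le i\le n$, we may therefore take $\xi_i$ to be the point of $OT_{e_i}$ at distance $d_i$ from $O$. Then $\xi_0=T_{e_0}$ and $\xi_n=T_{e_n}$ have first coordinate $0$. By congruence of triangles, $|\xi_i-\xi_{i-1}|$ is the length of the $i$th piece of the segment. So the right-hand side of (\ref{path}) is the length of the whole segment,
\[
\big(\rho_{e_0}^2+\rho_{e_n}^2-2\rho_{e_0}\rho_{e_n}\cos n\omega\big)^{1/2}.
\]
Both radii lie in $[\rho\cos\omega,\rho]$. On that interval the expression is non-decreasing in each radius, because $\cos n\omega\le\cos\omega$ and $\cos\omega\ge0$. It is therefore at most $2\rho\sin(n\omega/2)=2h\Theta(n)$, which proves (\ref{trig}).

\emph{Attainment.} Let $n=N$ be even, or let $n=N$ be any positive integer and $\mu=1/2$. Replacing $(X,\beta)$ by $(1-X,1-\beta)$ if necessary, we may assume that $\varphi=\varphi_0$. We may also assume that $n\omega/2+\varphi\le\pi/2$. Otherwise we decrease $\lambda$ until equality holds here, which keeps $\Theta(n)=1$ and only tightens the constraint.

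Choose angles $\theta_1<\dots<\theta_n$ with $\theta_1=-\theta_n$, such that $\theta_{i+1}-\theta_i$ equals $2\varphi_1$ for odd $i$ and $2\varphi_0$ for even $i$. In both of our cases,
\[
\theta_n=n\omega/2-\varphi_0\le\pi/2-2\varphi_0 .
\]
Put $\theta_0=-\pi/2$ and $\theta_{n+1}=\pi/2$, so that the two outer gaps are at least $2\varphi_0$. Consider the polygonal line through the points
\[
z_i=\tfrac12\big(\sin\theta_i,\ (-1)^i\cos\theta_i\big),\qquad0\le i\le n+1,
\]
and write it as $v\mapsto(v-1/2,-c(v)/\lambda)$ for $0\le v\le1$. The line stays in the disc of radius $1/2$, so $|c|\le\lambda w$. Its piece from $z_i$ to $z_{i+1}$ has slope
\[
(-1)^{i+1}\cot\frac{\theta_{i+1}-\theta_i}2\in[-\cot\varphi_0,\cot\varphi_1]
=\Big[-\frac\mu\lambda,\frac{1-\mu}\lambda\Big].
\]
Thus $0\le\mu-c'\le1$, and Statement \ref{st-realize}(ii) supplies an admissible pair.

Choose $y_i$ with $G(y_i)=(1+\sin\theta_i)/2$, and let $\beta$ be the indicator of the union of the intervals $I_i$ with odd $i$. Then $\beta$ has total variation $n$, and
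\[
\Cov[X,\beta(Y)]=\frac\lambda2\sum_{i=1}^n\cos\theta_i .
\]
If $n=2k$, we pair consecutive terms and use (\ref{sine}) to obtain
\[
\lambda\cos\varphi_1\sum_{j=1}^k\cos\big((2j-1-k)\omega\big)
=\lambda\cos\varphi_1\,\frac{\sin k\omega}{\sin\omega}=h\Theta(n).
\]
If $\mu=1/2$, then $\theta_i=(2i-1-n)\varphi$ and $\lambda=\frac12\tan\varphi$, so the covariance is $\lambda\sin(n\varphi)/(2\sin\varphi)=h\Theta(n)$. In both cases (\ref{trig}) is an equality.
\end{proof}

\end{document}
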